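\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,tcolorbox}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathcal T}
\newcommand{\J}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

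\title{On the Limits of Sampling-based Computation of Nash Equilibria beyond Monotonicity and Potentiality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which smooth interactions among $N$ players allow a Nash equilibrium to be computed efficiently from gradient samples, when the interaction occurs in many scenarios and the players have arbitrary private convex costs and constraints. There are three cases. If every strongly connected group of players is monotone after weighting, then the sample complexity is dimension-free and polynomial, and exact gradients give a logarithmic dependence on the accuracy. If some groups are instead potential games, possibly played against a concave adversary, then the first guarantee survives and the second is impossible. For \emph{every} other family of interactions, every algorithm needs exponentially many gradient evaluations. Thus monotonicity, potentiality and this hybrid are the only properties of the interaction that can guarantee tractability. We also show that stationary points of the regularized Nikaido-Isoda function can be equilibria throughout such a class only in the monotone case.
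\end{abstract}

\section{Introduction}
Global complexity guarantees for stochastic Nash equilibrium problems nearly always assume that the game is monotone or has a potential. This paper asks whether anything else could be assumed. Consider $N$ players, where player $\nu$ takes the decisions $\x^{-\nu}$ of the others as given and solves
\begin{equation}\label{eq:nep}
\min_{\x^\nu\in\X^\nu}\ \theta_\nu(\x^\nu,\x^{-\nu}).
\end{equation}
The cost $\theta_\nu$ is convex in $\x^\nu$, and its gradient is available only through samples. Let $\X\triangleq\prod_\nu\X^\nu\subset\R^n$ and $F\triangleq(\nabla_{\x^\nu}\theta_\nu)_{\nu=1}^N$. The quality of a strategy profile is measured through the Nikaido-Isoda ({\bf NI}) function \cite{NI}:
\begin{equation}\label{eq:V}
V_\alpha(\x)\triangleq\max_{\y\in\X}\ \sum_{\nu=1}^N\Big[\theta_\nu(\x)-\theta_\nu(\y^\nu,\x^{-\nu})-\frac\alpha2\|\x^\nu-\y^\nu\|^2\Big],\qquad V\triangleq V_0 .
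\end{equation}
For each $\alpha\ge0$, this function is nonnegative on $\X$ and vanishes exactly at the equilibria. We call $\x\in\X$ an \emph{$\eps$-equilibrium} if $V(\x)\le\eps$.

Monotonicity and potentiality are useful because they concern only the way in which players interact. Both persist when the game is played in many scenarios, markets or periods at once. Both persist when a player acquires a private convex cost, such as an expected recourse cost, or private convex constraints, such as a budget or nonanticipativity. A modeler therefore checks them once, on a small game, and obtains a guarantee for every large model built from it. We identify all smooth games, and all families of them, for which such a guarantee is possible.

\subsection{Prior research on tractable Nash equilibrium problems}
Four lines of work bear on this question.

\medskip\noindent(i) \emph{Monotone games.} Weighted monotonicity was introduced by Rosen \cite{Rosen}. Monotone problems can be solved by stochastic approximation \cite{JNT} and, with exact gradients, by cutting planes \cite{NOR}. Related contraction conditions underlie stochastic best-response schemes \cite{LSPS}.

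\medskip\noindent(ii) \emph{Potential games and adversaries.} In a potential game \cite{MS} with convex players it suffices to find a stationary point of one function. Polynomial guarantees extend to nonconvex-concave min-max problems \cite{Nouiehed,LJJ} and to teams facing an adversary \cite{AKPVM}.

\medskip\noindent(iii) \emph{Merit functions.} Marrinan, Shanbhag and Yousefian \cite{MSY}, whose paper is our starting point, seek to avoid both assumptions by minimizing $V_\alpha$. They reach an $\eps$-stationary point with $\mathcal O(\eps^{-4})$ samples, and a regularity condition from \cite{vHK} makes stationary points equilibria. They ask how widely that condition holds. Other recent guarantees rest on error bounds or gradient domination \cite{ZZZ,CE}, or on the Minty condition \cite{AFSZ}. These hypotheses involve the private costs and constraints, so they must be verified anew for each model.

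\medskip\noindent(iv) \emph{Lower bounds.} Fixed points require exponentially many queries \cite{HPV,Bab}. Nonconvex-nonconcave min-max problems on a product of cubes were recently shown to be PPAD-hard \cite{BC,BCCH2} and to require exponentially many queries \cite{BCCH}. Hardness is also known for particular models, such as polymatrix games that mix coordination and zero-sum edges \cite{CD} and network Cournot competition \cite{HM}. Closest in spirit is the work of Chen, Paparas and Yannakakis \cite{CPY}, who derive PPAD-hardness of exchange markets from a single non-monotone market. We borrow their idea of replicating a local defect. To our knowledge, no complete classification in the manner of Schaefer \cite{Schaefer} has been published for smooth convex games.

\subsection{Motivation, contributions, and outline}
The results in (i)--(iii) give sufficient conditions, and those in (iv) give hard examples. They leave open whether further tractable interactions remain to be discovered. We show that none do.

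\begin{tcolorbox}
{\bf Contributions.} Let $\G$ be any family of smooth $N$-player games, and let $\langle\G\rangle$ be the class obtained from it by parallel play, private convex costs and private convex constraints.
\begin{itemize}
\item[(I)] We classify the oracle complexity of $\langle\G\rangle$ (Theorem~\ref{thm:main}). It is polynomial if and only if each strongly connected group of players is weighted monotone, or is a weighted potential game with a possibly empty team of jointly concave adversaries. Otherwise it is at least $2^{n^{\Omega(1)}}$. No complexity-theoretic assumption is used.
\item[(II)] A polylogarithmic dependence on $1/\eps$ is attainable with exact gradients if and only if each group is weighted monotone.
\item[(III)] Outside the monotone case, $\langle\G\rangle$ contains a game in which every $V_\alpha$, $\alpha>0$, has a stationary point that is not an equilibrium. For quadratic interactions the converse holds as well (Theorem~\ref{thm:NI}).
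\end{itemize}
\end{tcolorbox}

The upper bounds use standard methods. The new part is the converse, which has to turn an \emph{arbitrary} violation of the conditions into a hard instance while keeping every player's problem convex and creating no easy equilibria. We give suitable quadratic costs to a group of players, the relays, so that their joint response to the remaining players is unique and, to first order, linear. A minimal non-monotone group then produces negative curvature, and a failure of potentiality along a closed walk produces rotation. Together these let one convex player simulate any smooth variational inequality. When no rotation is available, the game is a zero-sum game between two teams, and two players can simulate any smooth min-max problem.

Section~\ref{sec:prelim} states the classification. Sections~\ref{sec:alg} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:NI} treats the {\bf NI} function.

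\medskip\noindent{\bf Notation.} Norms are Euclidean unless indicated, $\Pi_Z$ is the projection onto $Z$, and $\sym M\triangleq(M+M^\top)/2$. Vectors and matrices are partitioned by players, with blocks $r^\nu$ and $M_{\nu j}$, and similarly for sets of players. In a direct sum of such matrices, each player owns her coordinates in every summand. The direct sum of $d$ copies of $M$ is written $M\otimes I_d$. For a weight vector $w$, the matrices $W$ and $|W|$ multiply block $\nu$ by $w_\nu$ and $|w_\nu|$. Constants may depend on $\G$, and hence on $N$.

\section{Background and Preliminaries}\label{sec:prelim}
\subsection{Gap functions and oracles}
\begin{assumption}[{\bf Games of size $B$}]\label{ass}
Each $\X^\nu$ is nonempty, compact and convex. Each $\theta_\nu$ has a Lipschitz gradient and is convex in $\x^\nu$. For a known $B\ge1$, the diameter of $\X$, the supremum of $\|F\|$ and the Lipschitz constant of $F$ on $\X$ are at most $B$. A call to the oracle at $\x\in\X$ returns a fresh unbiased sample of $F(\x)$ with variance at most $B^2$.
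\end{assumption}

The oracle is \emph{exact} if its variance is zero. Algorithms know $\X$, may be randomized, and must succeed with probability at least $2/3$. We count oracle calls.

For a map $G$ on a compact convex set $Z$, let
\[
\gap_G(z)\triangleq\max_{z'\in Z}\,G(z)^\top(z-z').
\]
When $Z$ is a product, this is a sum of nonnegative terms, one for each factor.

\begin{lemma}[{\bf Comparison of gaps}]\label{lem:gap}
Under Assumption~\ref{ass}, $V\le\gap_F\le\sqrt{2B^3V}$ on $\X$.
\end{lemma}
\begin{proof}
The first inequality follows from convexity. Let $\y$ attain $\gamma=\gap_F(\x)\le B^2$, and put $t=\gamma/B^3\le1$. Using $\x+t(\y-\x)$ in \eqref{eq:V} gives $V(\x)\ge t\gamma-t^2B^3/2=\gamma^2/(2B^3)$.
\end{proof}

\subsection{The classification}
\begin{definition}[{\bf Stage games and the class they generate}]
A \emph{stage game} is a tuple $c=(c_1,\dots,c_N)$ of $C^3$ functions on a product $U=\prod_\nu U_\nu$ of nonempty open convex subsets of Euclidean spaces, with $c_\nu$ convex in $u^\nu$. Let $J_c(u)$ be the Jacobian of $(\nabla_{u^\nu}c_\nu)_{\nu=1}^N$.

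For a nonempty family $\G$ of stage games, the class $\langle\G\rangle$ consists of the games that satisfy Assumption~\ref{ass} for some $B$ and have the form
\begin{equation}\label{eq:class}
\theta_\nu(\x)=\sum_{s}\pi_s\,c^s_\nu(\x_s)+h_\nu(\x^\nu),\qquad \x^\nu=(\x^\nu_s)_s\in\X^\nu\subset\prod_s U^s_\nu .
\end{equation}
Here $s$ ranges over a finite set, $c^s\in\G$ with repetitions allowed, $\pi_s>0$, and each $h_\nu$ is convex.
\end{definition}

The family $\G$ may be a single game or may be infinite. For $\nu\ne j$, draw an arc $\nu\to j$ if $J_c(u)_{\nu j}\neq0$ for some $c\in\G$ and some $u$. A \emph{component} is a strongly connected component $C$ of this graph. Let $\J_C$ be the set of all matrices $J_c(u)_{CC}$.

\begin{definition}[{\bf Types}]\label{def:types}
A component $C$ is
\begin{itemize}
\item \emph{monotone} if some $w\in\R^C$ with positive entries satisfies $\sym(WJ)\succeq0$ for all $J\in\J_C$;
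\item \emph{symmetrizable} if some $w\in\R^C$ with nonzero entries makes $WJ$ symmetric for all $J\in\J_C$;
\item \emph{one-sided potential} if it is symmetrizable by some $w$ such that, with $Q=\{\nu:w_\nu<0\}$, we have $(|W|J)_{QQ}\succeq0$ for all $J\in\J_C$.
\end{itemize}
The family $\G$ has \emph{type M} if every component is monotone. It has \emph{type H} if some component is neither monotone nor one-sided potential. Otherwise it has \emph{type P}.
\end{definition}

In a symmetrizable component, the players in $P=\{\nu:w_\nu>0\}$ minimize a common function and those in $Q$ maximize it. One-sidedness says that this function is jointly concave in the variables of $Q$. Weighted potential games are the case $Q=\emptyset$.

\begin{theorem}[{\bf Trichotomy}]\label{thm:main}
Let $\G$ be any family of $N$-player stage games. Consider the computation of an $\eps$-equilibrium, $\eps\le1/2$, of games in $\langle\G\rangle$.

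\noindent{\bf(M)} If $\G$ has type M, then $\mathcal O(B^{10}\eps^{-4})$ samples suffice. With an exact oracle, $\mathcal O(n\log(B/\eps))$ calls suffice.

\noindent{\bf(P)} If $\G$ has type P, then $\mathcal O(B^{18}\eps^{-7})$ samples suffice. With an exact oracle, $\eps^{-\Omega(1)}$ calls are necessary, even for some fixed $n$ and $B$.

\noindent{\bf(H)} If $\G$ has type H, then for some fixed $B$, all $n$ in an arithmetic progression, and $\eps=n^{-\mathcal O(1)}$, every algorithm needs $2^{n^{\Omega(1)}}$ calls to an exact oracle. If some component is neither monotone nor symmetrizable, then $2^{\Omega(n)}$ samples are necessary.

The lower bounds hold even if everything in \eqref{eq:class} except the functions $h_\nu$ is known.
\end{theorem}

By the last sentence, the lower bounds also cover methods that use the cross-derivatives $\nabla_{\x^j}\theta_\nu$, as {\bf NI} methods do. We have not optimized the polynomial exponents.

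\begin{example}[{\bf All three types}]
Let $\G$ be one quadratic game with four scalar players and Jacobian
\[
J=\begin{pmatrix}1&a&0&0\\ a&1&b&0\\ 0&-b&1&a'\\ 0&0&a'&1\end{pmatrix},\qquad a,a',b\ne0 .
\]
Its symmetrizing weights are the nonzero multiples of $(1,1,-1,-1)$. The type is M, P or H according as none, one or both of $|a|$ and $|a'|$ exceed $1$. The size of $b$ is irrelevant.
\end{example}

\begin{example}[{\bf Contests}]
Two players exert efforts $u_1,u_2>0$ for a prize that they value at $a,b>0$, so that $c_1=-au_1/(u_1+u_2)$ and $c_2=-bu_2/(u_1+u_2)$. Then
\[
J_c(u)=\frac1{(u_1+u_2)^3}\begin{pmatrix}2au_2&a(u_2-u_1)\\ b(u_1-u_2)&2bu_1\end{pmatrix}.
\]
Positive weights make this monotone exactly when $w_1a=w_2b$; for necessity, let $u_1/u_2\to0$. Weights symmetrize it exactly when $w_1a=-w_2b$. A family of contests therefore has type M if all its members have the same ratio $a/b$. As soon as two ratios differ, $\langle\G\rangle$ requires $2^{\Omega(n)}$ samples.
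\end{example}

\subsection{Three known lower bounds}
\begin{proposition}[{\bf Reference problems}]\label{prop:known}
The following hold for randomized algorithms.

\noindent(a) \cite{Bab} There are constants $L_0\ge1$ and $\eps_0\in(0,1)$ such that, for maps $\mathsf T:[0,1]^m\to[0,1]^m$ that are $L_0$-Lipschitz in $\|\cdot\|_\infty$, finding $u$ with $\|u-\mathsf T(u)\|_\infty\le\eps_0$ takes $2^{\Omega(m)}$ evaluations.

\noindent(b) \cite[Theorem 6.1]{BCCH} There is a constant $\kappa$ such that, for functions $\phi$ on $[0,1]^m\times[0,1]^m$ with $\phi$ and $\nabla\phi$ both $1$-Lipschitz, finding a point at which $(\nabla_1\phi,-\nabla_2\phi)$ has gap at most $m^{-\kappa}$ takes $2^{m^{\Omega(1)}}$ evaluations of $\nabla\phi$.

\noindent(c) \cite{Vav,BM} For functions $\phi$ on $[0,1]^2$ with $\|\nabla\phi\|\le5$ and $\nabla\phi$ $1$-Lipschitz, finding a point with $\gap_{\nabla\phi}\le\delta$ takes $\delta^{-\Omega(1)}$ evaluations of $\nabla\phi$.
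\end{proposition}

Two comments relate these statements to their sources. The proof of (b) in \cite{BCCH} is a black-box reduction from the problem in (a) with Lipschitz constant $2$. A convex combination of $\mathsf T$ and the identity has that constant, so the reduction and (a) cover randomized algorithms.

The sources for (c) measure stationarity by the norm of the projected gradient. One projected gradient step from a point of gap $\delta$ makes that norm at most $2\sqrt\delta$. The bound on $\|\nabla\phi\|$ is harmless: if $\|\nabla\phi(0)\|>3$, then one partial derivative has constant sign and bisection on an edge solves the problem.

\section{A Sampling-based Algorithm for the Tractable Types}\label{sec:alg}
The block $F^\nu$ depends only on $\x^\nu$ and on those $\x^j$ with $\nu\to j$. We can therefore treat the components one at a time, each after all the components on which it depends. Fix a component $C$ and the decisions of all other players.

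Take weights from Definition~\ref{def:types} with $\max_\nu|w_\nu|=1$, and let $G\triangleq|W|F^C$. If $C$ is monotone, set $P=\emptyset$ and $Q=C$. Otherwise let $P$ and $Q$ be the two teams. Write $\x^C=(p,q)\in\X^P\times\X^Q$. In both cases $G^Q(p,\cdot)$ is monotone. If $P\ne\emptyset$, the Poincar\'e lemma, applied to each stage game, gives a function $\Phi$ with $\nabla_p\Phi=G^P$ and $\nabla_q\Phi=-G^Q$.

Algorithm~\ref{alg} is a sampled version of the regularization approach to nonconvex-concave problems \cite{Nouiehed}. Given $\eps\le1$, its parameters are
\[
\lambda=\eps/B^2,\qquad\gamma=\eps^2/B^6,\qquad K=\lceil B^8/\eps^3\rceil,\qquad T=\lceil5B^{10}/\eps^4\rceil,
\]
except that $K=1$ when $P=\emptyset$.

\begin{algorithm}[htb]
\caption{Two-loop scheme for one component}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf input:} $p_0\in\X^P$ and $\bar q\in\X^Q$.
\FOR{$k=0,\dots,K-1$}
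\STATE Set $y_1=\bar q$. For $t=1,\dots,T$, draw a sample $\xi_t$ of $G^Q(p_k,y_t)$ and set $y_{t+1}=\Pi_{\X^Q}\big[y_t-\frac1{\lambda t}\big(\xi_t+\lambda(y_t-\bar q)\big)\big]$. Set $q_k=y_{T+1}$.
\STATE Let $g_k$ be the mean of $T$ samples of $G^P(p_k,q_k)$.
\STATE Let $s_k$ minimize $g_k^\top s$ over $\X^P$, and set $p_{k+1}=p_k+\gamma(s_k-p_k)$.
\ENDFOR
\STATE Return $(p_R,q_R)$, with $R$ uniform on $\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[{\bf Sample complexity}]\label{prop:alg}
The output satisfies $\E[\gap_G(p_R,q_R)]\le8\eps$.
\end{proposition}
\begin{proof}
Let $q_\lambda(p)$ solve the variational inequality on $\X^Q$ with the $\lambda$-strongly monotone map $G^Q(p,\cdot)+\lambda(\cdot-\bar q)$. The map $q_\lambda$ is $(B/\lambda)$-Lipschitz. The errors $a_t=\E\|y_t-q_\lambda(p_k)\|^2$ satisfy
\[
a_{t+1}\le(1-2/t)\,a_t+5B^2/(\lambda t)^2 .
\]
By induction $a_{t+1}\le5B^2/(\lambda^2t)$, so $\E\|q_k-q_\lambda(p_k)\|\le\eps/B^2$. Consequently $e_k=g_k-G^P(p_k,q_\lambda(p_k))$ satisfies $\E\|e_k\|\le2\eps/B$.

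At $(p_k,q_\lambda(p_k))$, the $Q$-part of the gap is at most $\lambda B^2=\eps$. Let $\Delta_k$ be the $P$-part, which is zero if $P=\emptyset$. Otherwise put
\[
\Phi_\lambda(p)=\max_{q\in\X^Q}\Big[\Phi(p,q)-\frac\lambda2\|q-\bar q\|^2\Big].
\]
The maximum is attained at $q_\lambda(p)$, so
\[
\Phi_\lambda(p')-\Phi_\lambda(p)\le\Phi(p',q_\lambda(p'))-\Phi(p,q_\lambda(p'))\le G^P(p,q_\lambda(p))^\top(p'-p)+\frac{2B^2}\lambda\|p'-p\|^2 .
\]
It follows that $\Phi_\lambda(p_{k+1})-\Phi_\lambda(p_k)\le\gamma(-\Delta_k+B\|e_k\|+2\eps)$. Since $\Phi_\lambda$ varies by at most $B^2$, summation gives $\E\Delta_R\le B^2/(\gamma K)+4\eps\le5\eps$. Finally, $\gap_G$ is $2B^2$-Lipschitz, so replacing $q_\lambda(p_R)$ by $q_R$ adds at most $2\eps$ in expectation.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Removing the weights changes a gap by a constant factor. The sample bounds therefore follow from Proposition~\ref{prop:alg}, Lemma~\ref{lem:gap} and Markov's inequality.

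For a monotone component and an exact oracle, we use the certificate argument of \cite{NOR}. Work in the affine hull of $Z=\X^C$. Query the centroid $z_t$ of the current body, and keep the part where $G(z_t)^\top(z_t-z)\ge0$. By Gr\"unbaum's inequality, after $\mathcal O(n\log(1/\eta))$ steps the body contains none of the sets $z+\eta(Z-z)$, $z\in Z$. Hence $\min_tG(z_t)^\top(z_t-z)\le\eta B^2$ for all $z\in Z$.

The minimax theorem and monotonicity now give a convex combination $\hat z$ of the $z_t$, computable without further calls, with $G(z)^\top(\hat z-z)\le\eta B^2$ for all $z\in Z$. Let $z'$ attain $\gap_G(\hat z)$, and take $z=\hat z+t(z'-\hat z)$ with $t=\gap_G(\hat z)/(2B^3)$. This gives $\gap_G(\hat z)^2\le4\eta B^5$, so $\eta$ of order $\eps^2/B^5$ suffices.
\end{proof}

\section{Lower bound analysis}\label{sec:lower}
We first capture the failure of the conditions in a single matrix. We then determine which linear responses can be built from that matrix, and finally transfer the construction to the nonlinear games.

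\subsection{A finite witness}
For a square matrix $M$ partitioned by players, let $\Delta$ be the unit simplex of weights and define
\begin{equation}\label{eq:mu}
\mu(M)\triangleq\max_{w\in\Delta}\lambda_{\min}(\sym(WM))=\min_{d\ge1,\ \|r\|=1}\ \max_\nu\ \big\langle r^\nu,((M\otimes I_d)r)^\nu\big\rangle .
\end{equation}
For the equality, apply the minimax theorem to $\tr(WMZ)$ over $w\in\Delta$ and $Z\succeq0$ with $\tr Z=1$, and write $Z=\sum_{l=1}^dr_lr_l^\top$. In particular, the minimum is attained. This is a block form of the diagonal stability test of \cite{BBP}.

Given a matrix $A$, call a nonempty set $\mathcal N$ of players \emph{negative} if $\mu(A_{\mathcal N\mathcal N})<0$.

\begin{lemma}[{\bf Witness matrix}]\label{lem:witness}
Let $C$ be a component that is not monotone. There is a finite direct sum $A$ of members of $\J_C$ such that $A_{\nu j}\ne0$ for every arc $\nu\to j$ in $C$, and $C$ is negative. Moreover, $A$ can be chosen so that the following hold.

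\noindent(a) If $C$ is not symmetrizable, then no $w$ with nonzero entries makes $WA$ symmetric.

\noindent(b) If $C$ is symmetrizable by $w$ but is not one-sided potential, then each of $P=\{\nu:w_\nu>0\}$ and $Q=\{\nu:w_\nu<0\}$ contains a negative set.
\end{lemma}
\begin{proof}
All the stated properties persist when summands are added. Start with a finite sum $A_0$ that exhibits every arc.

Suppose that $w\in\Delta$ and $\sym(WA_0)\succeq0$. If $w_j=0$, then the $(j,j)$ block of this matrix vanishes, and hence so does its $(\nu,j)$ block $w_\nu(A_0)_{\nu j}/2$. Thus $w_\nu=0$ whenever $\nu\to j$. Strong connectivity would give $w=0$, so $w$ must be positive.

Since $C$ is not monotone, it follows that the compact sets $\{w\in\Delta:\sym(WJ)\succeq0\}$, $J\in\J_C$, have no common point. Finitely many of them have no common point. Adding the corresponding matrices makes $C$ negative.

(a) The sets $\{w:WJ\text{ is symmetric}\}$ are linear subspaces of $\R^C$, so their intersection equals that of finitely many. Add those matrices.

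(b) Neither $w$ nor $-w$ is one-sided. Hence $P$ and $Q$ are nonempty, and after adding two summands neither of the symmetric matrices $(|W|A)_{PP}$ and $(|W|A)_{QQ}$ is positive semidefinite. Then $A_{PP}$ has a real eigenvector $r$ with a negative eigenvalue. By \eqref{eq:mu}, the set $\{\nu\in P:r^\nu\ne0\}$ is negative. The same argument applies to $Q$.
\end{proof}

Fix such a matrix $A$ for the rest of the section. Its diagonal blocks are Hessians, so they are symmetric.

\subsection{Cells and their responses}
\begin{definition}[{\bf Cell}]
Let $\I\subset C$ be a set of \emph{terminals}. A \emph{cell} consists of an integer $d\ge1$, a set $\T\subset C\setminus\I$ of \emph{relays}, and a symmetric block-diagonal matrix $H=\diag(H_j)_{j\in\T}\succeq0$. With $\A=A\otimes I_d$ and $M=\A_{\T\T}+H$, we require $\mu(M)>0$. The \emph{response} of the cell is
\[
S\triangleq\A_{\I\I}-\A_{\I\T}M^{-1}\A_{\T\I}.
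\]
We allow $\T=\emptyset$, in which case $S=\A_{\I\I}$.
\end{definition}

Here $H_j$ is the Hessian of a private cost of relay $j$, and $S$ is the Jacobian seen by the terminals once the relays have equilibrated. By \eqref{eq:mu}, the requirement $\mu(M)>0$ makes $M$ invertible. It will also exclude unwanted equilibria on the boundary of the relays' strategy sets.

\begin{lemma}[{\bf Negative curvature}]\label{lem:neg}
Every negative set $\mathcal N$ contains a player $i$ for which there is a cell with terminal set $\{i\}$, relays in $\mathcal N$, and $a^\top Sa<0$ for some vector $a$.
\end{lemma}
\begin{proof}
We may assume that $\mathcal N$ is minimal under inclusion. By \eqref{eq:mu} there are $d$ and $r$ such that $b=-\A_{\mathcal N\mathcal N}\,r$ satisfies $\langle r^\nu,b^\nu\rangle>0$ for all $\nu\in\mathcal N$. Choose any $i\in\mathcal N$, put $\T=\mathcal N\setminus\{i\}$, and let
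\[
H_j=\frac{b^j(b^j)^\top}{\langle r^j,b^j\rangle}+I-\frac{r^j(r^j)^\top}{\|r^j\|^2},\qquad j\in\T .
\]
Then $H_j\succ0$ and $H_jr^j=b^j$.

Let $e$ attain the minimum in \eqref{eq:mu} for $M$, and let $\T'=\{j:e^j\ne0\}$. By minimality, $\T'$ is not negative. So for some $j\in\T'$, the contribution of $A$ to the $j$th inner product in \eqref{eq:mu} is nonnegative. The contribution of $H_j$ is positive, and hence $\mu(M)>0$.

Finally, $Mr^\T=\A_{\T\T}r^\T+b^\T=-\A_{\T i}r^i$. Thus $Sr^i=\A_{ii}r^i+\A_{i\T}r^\T=-b^i$, and we may take $a=r^i$.
\end{proof}

\begin{lemma}[{\bf Coupling and rotation}]\label{lem:rot}
\noindent(i) For distinct $i,j\in C$, some cell with terminal set $\{i,j\}$ has $S_{ij}\ne0$.

\noindent(ii) Let $i\in C$. If every cell with terminal set $\{i\}$ has a symmetric response, then $WA$ is symmetric for some $w$ with nonzero entries.
\end{lemma}
\begin{proof}
Take $\T=C\setminus\I$, and let $O$ be $\A_{\T\T}$ with its diagonal blocks set to zero. For $Y=\diag(Y_j)\succ0$ and small $t>0$, the choice $H_j=(tY_j)^{-1}-\A_{jj}$ defines a cell, since $H\succeq0$ and $M=(tY)^{-1}+O$ has a positive definite symmetric part. Its response is
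\[
S=\A_{\I\I}+\sum_{\ell\ge1}(-t)^\ell S_\ell(Y),\qquad S_\ell(Y)\triangleq\A_{\I\T}(YO)^{\ell-1}Y\A_{\T\I}.
\]
A homogeneous linear relation satisfied by all responses is therefore satisfied by each $S_\ell(Y)$ with $Y\succ0$. Since $S_\ell$ is a polynomial, it is satisfied by $S_\ell(Y)$ for \emph{every} symmetric block-diagonal $Y$.

We now choose $Y$ so as to isolate one walk. Let $j_0\to j_1\to\dots\to j_{\ell+1}$, $\ell\ge1$, have its ends in $\I$ and its other vertices in $\T$. Vertices may repeat. Take $d=\ell+1$, with unit vectors $e_0,\dots,e_\ell$. For arbitrary square matrices $E_1,\dots,E_\ell$ of the appropriate sizes, set
\[
Y_j=\sum_{1\le k\le\ell:\ j_k=j}\big(E_k\otimes e_{k-1}e_k^\top+E_k^\top\otimes e_ke_{k-1}^\top\big).
\]
The matrix $\A$ preserves the copy index, and each factor $Y$ changes it by one. To pass from copy $0$ to copy $\ell$, the $k$th factor $Y$ must use $E_k$. So the block of $S_\ell(Y)$ in row $(j_0,0)$ and column $(j_{\ell+1},\ell)$ is
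\begin{equation}\label{eq:walk}
A_{j_0j_1}E_1A_{j_1j_2}E_2\cdots E_\ell A_{j_\ell j_{\ell+1}}.
\end{equation}
The same block of $S_\ell(Y)^\top$ is \eqref{eq:walk} with each $A_{ab}$ replaced by $A_{ba}^\top$. As the $E_k$ range over matrix units, the entries of \eqref{eq:walk} range over all products of one entry from each factor $A_{j_kj_{k+1}}$.

(i) If $A_{ij}\ne0$, use no relays. Otherwise take a shortest path from $i$ to $j$. The product \eqref{eq:walk} is nonzero for suitable $E_k$, so the relation $S_{ij}=0$ fails for some cell.

(ii) Consider a closed walk that meets $i$ only at its ends. Symmetry of $S_\ell(Y)$ gives
\[
\bigotimes_{k=0}^{\ell}A_{j_kj_{k+1}}=\bigotimes_{k=0}^{\ell}A_{j_{k+1}j_k}^\top .
\]
The left side is nonzero. Hence corresponding factors are proportional: $A_{ba}^\top=\sigma_{ab}A_{ab}$ for each arc $a\to b$ of the walk, and the product of the scalars $\sigma_{ab}$ along the walk is $1$. Each $\sigma_{ab}$ is determined by its arc.

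By strong connectivity, every arc lies on such a walk. Every closed walk through $i$ is a concatenation of such walks, so its product is also $1$. We may thus define $w_j$ as the product of the numbers $1/\sigma_{ab}$ along any walk from $i$ to $j$. This does not depend on the walk, as one sees by appending a fixed path back to $i$. For every arc we obtain $w_aA_{ab}=w_bA_{ba}^\top$, so $WA$ is symmetric.
\end{proof}

A terminal can take part in several cells and tie her decisions in them together by linear constraints. This leads to the following notion.

\begin{definition}[{\bf Realizable matrix}]
A square matrix $D$ partitioned by the terminals in $\I$ is \emph{realizable} if
\begin{equation}\label{eq:real}
D=\sum_l R_l^\top S_lR_l+H_0 .
\end{equation}
Here $l$ ranges over finitely many cells with terminal set $\I$, and $S_l$ now denotes the response of cell $l$. The matrices $R_l$ and $H_0$ are block diagonal, $H_0$ is symmetric positive semidefinite, and $\bigcap_l\ker R_l=\{0\}$.
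\end{definition}

\begin{proposition}[{\bf Universality}]\label{prop:real}
Let $C$ be a component that is not monotone.

\noindent(i) For some single terminal, every symmetric matrix is realizable.

\noindent(ii) If $C$ is not symmetrizable, then for some single terminal \emph{every} square matrix is realizable.

\noindent(iii) If $C$ is symmetrizable by $w$ but is not one-sided potential, then for some terminals $i,j$ with $w_i>0>w_j$, every $D$ such that $W_{\I\I}D$ is symmetric is realizable.
\end{proposition}
\begin{proof}
(i) Take $i$, $S$ and $a$ from Lemma~\ref{lem:neg}. Use one copy of the cell for each coordinate $k$ of $D$, with $R_k=\tau ae_k^\top$. These maps have no common kernel, and $\sum_kR_k^\top SR_k=\tau^2(a^\top Sa)I$. For large $\tau$, the remainder $H_0$ in \eqref{eq:real} is positive semidefinite.

(ii) By Lemmas~\ref{lem:witness}(a) and~\ref{lem:rot}(ii), the same terminal has a cell with $a^\top Sb\ne b^\top Sa$ for some vectors $a,b$. For $R=ae_k^\top+\tau be_{k'}^\top$, the skew-symmetric part of $R^\top SR$ ranges over all multiples of $e_ke_{k'}^\top-e_{k'}e_k^\top$ as $\tau$ varies. A sum of such terms matches the skew-symmetric part of $D$. Apply (i) to the remainder.

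(iii) By Lemmas~\ref{lem:witness}(b) and~\ref{lem:neg}, there are $i\in P$ and $j\in Q$ that each have a cell of negative curvature with relays in their own team. Either cell can be regarded as having terminal set $\I=\{i,j\}$, with the other terminal's block of $R$ set to zero. As in (i), every symmetric block-diagonal matrix is realizable.

For any cell, $W_{\I\I}S$ is a Schur complement of a symmetric matrix and is therefore symmetric. By Lemma~\ref{lem:rot}(i), some cell has $a^\top S_{ij}b=1$ for suitable $a,b$. For $R=\diag(ae_k^\top,\tau be_{k'}^\top)$, the $(i,j)$ block of $R^\top SR$ is $\tau e_ke_{k'}^\top$. A sum of such terms matches $D_{ij}$, and by weighted symmetry it matches $D_{ji}$ as well. The remainder is symmetric and block diagonal.
\end{proof}

\subsection{Simulation by convex games}
We next turn a realizable matrix into a game in $\langle\G\rangle$. It is essential that \emph{every} approximate equilibrium of that game solves the simulated problem.

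\begin{proposition}[{\bf Simulation}]\label{prop:sim}
For each realizable $D$ there are positive constants $n_0,B_0,c_0$ with the following property. Let $m\ge1$ and $\delta\in(0,1]$. Let $Z=\prod_{i\in\I}Z^i$ be a box with $\|z\|_\infty\le2$ on $Z$, and consider
\begin{equation}\label{eq:target}
G(z)=(D\otimes I_m)z+\nabla g(z),\qquad g(z)=\sum_{i\in\I}g_i(z^i).
\end{equation}
Suppose that each $g_i$ is convex, $\|\nabla g\|\le10\sqrt m$, $\nabla g$ is $2$-Lipschitz, and $\nabla g$ has an unbiased oracle with variance at most $1$.

Then there are a game in $\langle\G\rangle$, with $n=n_0m$ and $B=B_0$, and an affine map $\x\mapsto z$ from $\X$ onto $Z$ such that
\[
V(\x)\le c_0(\delta/m)^{12}\quad\Longrightarrow\quad\gap_G(z)\le\delta .
\]
Only the private costs depend on $g$. One call to the oracle of the game uses one call for $\nabla g$, and exactness is preserved.
\end{proposition}
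\begin{proof}
Fix a representation \eqref{eq:real}, in which cell $l$ has data $d_l,\T_l,H^{(l)},M_l$. We omit the factor $\otimes I_m$ from matrices. All implied constants are independent of $m$, $\delta$ and $g$.

\emph{The game.} The matrix $A$ comes from finitely many stage games, each with a base point. For cell $l$, take $d_lm$ copies of this list, with $\pi_s=1$. Let $\bar\x$ collect all the base points. Let $f$ be the concatenated gradient of the stage costs, and let $\mathbf J$ be its Jacobian at $\bar\x$.

Introduce parameters $\zeta=(z,(y_l)_l)$, where $y_l$ has one coordinate for each decision of a relay in cell $l$. Define a linear map $\Lambda$ as follows. In the stages of cell $l$, the vector $\Lambda\zeta$ equals $R_lz$ for the terminals, $y_l$ for the relays, and $0$ for all other players. Then $\Lambda$ is block diagonal by players and injective. Both $\Lambda$ and its pseudoinverse $\Lambda^+$ have norm $\mathcal O(1)$.

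Put $y_l^*=-M_l^{-1}\A_{\T_l\I}R_lz$. For $z\in Z$, its entries are bounded by a constant $b$. Let $\hat Z$ be the product of $Z$ and the boxes $\|y_l\|_\infty\le b$, and define the convex, player-separable function
\[
k(\zeta)=\sum_\nu k_\nu(\zeta^\nu)=g(z)+\tfrac12z^\top H_0z+\tfrac12\sum_ly_l^\top H^{(l)}y_l .
\]
For a scale $\rho\le m^{-1/2}$ to be chosen, set
\[
\X=\bar\x+\rho\Lambda\hat Z,\qquad h_\nu(\x^\nu)=-f^\nu(\bar\x)^\top\x^\nu+\rho^2k_\nu(\zeta^\nu),\qquad\zeta=\rho^{-1}\Lambda^+(\x-\bar\x).
\]
The set $\X$ is a product of polytopes, one for each player, and each $h_\nu$ is convex. Every stage variable stays within $\mathcal O(\rho)$ of its base point, so for small $\rho$ it lies in a fixed compact subset of its domain. We have
\[
F(\x)=f(\x)-f(\bar\x)+\rho(\Lambda^+)^\top\nabla k(\zeta).
\]
This gives the claims on $n$, $B$ and the oracle.

\emph{Linearization.} Let $\hat G(\zeta)=\Lambda^\top\mathbf J\Lambda\zeta+\nabla k(\zeta)$. Taylor's theorem, applied stage by stage, gives
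\begin{equation}\label{eq:taylor}
\|\rho^{-1}\Lambda^\top F(\x)-\hat G(\zeta)\|=\mathcal O(\rho m).
\end{equation}
The diameter of $\hat Z$ is $\mathcal O(\sqrt m)$, and therefore
\begin{equation}\label{eq:hatgap}
\hat\gamma\triangleq\gap_{\hat G}(\zeta)\le\rho^{-2}\gap_F(\x)+\mathcal O(\rho m^{3/2}).
\end{equation}

\emph{Elimination of the relays.} Let $e_l=y_l-y_l^*$. By the definition of the response and by \eqref{eq:real}, the components of $\hat G$ are
\begin{equation}\label{eq:components}
\hat G_{y_l}=M_le_l,\qquad\hat G_z=G(z)+\sum_lR_l^\top\A_{\I\T_l}e_l .
\end{equation}
Relay $j$ can replace her block of $y_l$ by her block of $y_l^*$. Hence $\langle e_l^j,(M_le_l)^j\rangle\le\hat\gamma$ for all $j\in\T_l$. By \eqref{eq:mu}, this implies $\mu(M_l)\|e_l\|^2\le\hat\gamma$, whatever the value of $m$. The second identity in \eqref{eq:components} now yields
\[
\gap_G(z)\le\hat\gamma+\mathcal O\big(\sqrt{m\hat\gamma}\big).
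\]
It thus suffices that $\hat\gamma$ be at most a small constant times $\delta^2/m$. Take $\rho$ to be a small constant times $\delta^2m^{-5/2}$. By \eqref{eq:hatgap}, it then suffices that $\gap_F(\x)$ be at most a small constant times $(\delta/m)^6$. Lemma~\ref{lem:gap} completes the proof.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}
It remains to put the reference problems in the form \eqref{eq:target}, with $D$ independent of $m$.

\begin{proof}[Type P]
Some component is not monotone, so the $1\times1$ matrix $D=-1$ is realizable. For $\phi$ as in Proposition~\ref{prop:known}(c), take $m=2$ and $g=\phi+\frac12\|\cdot\|^2$. Then $G=\nabla\phi$. Proposition~\ref{prop:sim} transfers the lower bound, with $n$ and $B$ fixed and $\eps$ of order $\delta^{12}$.
\end{proof}

\begin{proof}[Type H, exact oracle]
Let $\phi$ be as in Proposition~\ref{prop:known}(b). We give the minimizer a copy of the maximizer's variable and enforce the copy by a multiplier; compare the copy gadgets of \cite{HMN,BCCH2}. For $\eta\in(0,1/2)$, consider
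\[
\mathcal L=\phi(u,\tilde v)+\lambda^\top(v-\tilde v)+\tfrac12\|v-\tilde v\|^2,\qquad u,\tilde v\in[0,1]^m,\ \ v\in[\eta,1-\eta]^m,\ \ \lambda\in[-2,2]^m .
\]
Let $G=(\nabla_u\mathcal L,\nabla_{\tilde v}\mathcal L,-\nabla_v\mathcal L,-\nabla_\lambda\mathcal L)$. With $e=\tilde v-v$, its components are
\[
G_u=\nabla_1\phi(u,\tilde v),\qquad G_{\tilde v}=\nabla_2\phi(u,\tilde v)-\lambda+e,\qquad G_v=e-\lambda,\qquad G_\lambda=e .
\]
This has the form \eqref{eq:target} with the convex function $g=\phi(u,\tilde v)+\frac12\|u\|^2+\frac12\|\tilde v\|^2$ and a fixed $4\times4$ matrix $D$ such that $\diag(1,1,-1,-1)D$ is symmetric.

Take a component that is neither monotone nor one-sided potential. If it is not symmetrizable, then $D$ is realizable by Proposition~\ref{prop:real}(ii). Otherwise use Proposition~\ref{prop:real}(iii), normalized so that $w_i=1$. Give $(u,\tilde v)$ to $i$ and $(v,\lambda)$ to $j$, and divide the components $G_v,G_\lambda$ by $|w_j|$. The resulting matrix is realizable, and the gap changes by at most a constant factor.

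Suppose that $\gap_G\le\eta^2$, and put $\lambda^*=\nabla_2\phi(u,v)$. For any $a,b$ in the unit ball, the deviations $\tilde v'=v+\eta a$ and $\lambda'=\lambda^*+b$ are feasible. Therefore
\begin{align*}
\eta^2&\ge G_{\tilde v}^\top(e-\eta a)+e^\top(\lambda-\lambda^*-b)\\
&=\big(\nabla_2\phi(u,\tilde v)-\lambda^*+e\big)^\top e-\eta\,G_{\tilde v}^\top a-e^\top b .
\end{align*}
The first term is nonnegative because $\nabla\phi$ is $1$-Lipschitz. Maximizing over $a$ and $b$ gives $\|G_{\tilde v}\|\le\eta$ and $\|e\|\le\eta^2$.

Since $G_v=G_{\tilde v}-\nabla_2\phi(u,\tilde v)$, the vector $(G_u,G_v)$ is within $2\eta$ of $(\nabla_1\phi,-\nabla_2\phi)(u,v)$. Every point of $[0,1]^m$ is within $\eta\sqrt m$ of $[\eta,1-\eta]^m$. So the gap of $(\nabla_1\phi,-\nabla_2\phi)$ at $(u,v)$, taken over the full cubes, is at most
\[
\eta^2+2\eta\sqrt{2m}+\eta\sqrt m\le5\eta\sqrt m .
\]
Choose $\eta=m^{-\kappa-1}/5$ and apply Propositions~\ref{prop:sim} and~\ref{prop:known}(b).
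\end{proof}

\begin{proof}[Type H, a component that is neither monotone nor symmetrizable]
This argument does not use \cite{BCCH}. Let $\mathsf T$ be as in Proposition~\ref{prop:known}(a), extended to $\R^m$ by projection onto the cube. For a standard Gaussian vector $\xi$ and $\tau=\eps_0/(2L_0\sqrt m)$, let $\mathsf T_\tau(u)=\E[\mathsf T(u+\tau\xi)]$. Then $\|\mathsf T_\tau(u)-\mathsf T(u)\|_\infty\le\eps_0/2$. Define
\[
\Gamma(u)=\beta\,(u-\mathsf T_\tau(u)),\qquad\psi(u,v)=v^\top\Gamma(u),\qquad u\in[0,1]^m,\ \ v\in[-1,1]^m .
\]
The gradient and the Hessian of $v^\top\mathsf T_\tau$ in $u$ are
\[
\tau^{-1}\E\big[\xi\;v^\top\mathsf T(u+\tau\xi)\big]\qquad\text{and}\qquad\tau^{-2}\E\big[(\xi\xi^\top-I)\;v^\top\mathsf T(u+\tau\xi)\big],
\]
and $|v^\top\mathsf T|\le m$. Take $\beta$ to be a small constant times $m^{-2}$. Then $\|\nabla\psi\|\le1$ and $\nabla\psi$ is $1$-Lipschitz. Moreover, one evaluation of $\mathsf T$ gives an unbiased sample of $\nabla\psi$ with variance at most $1$.

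With $\lambda\in[-2,2]^m$, let
\[
G(u,v,\lambda)=\big(\nabla_u\psi(u,v)+\lambda,\ \ \Gamma(u)-\lambda,\ \ v\big).
\]
This has the form \eqref{eq:target} with $g=\psi+\frac12\|u\|^2+\frac12\|v\|^2$ and a fixed $3\times3$ matrix $D$, which is realizable by Proposition~\ref{prop:real}(ii).

Suppose that $\gap_G\le\delta$. For $a,b$ in the unit ball, the deviations $v'=a$ and $\lambda'=\Gamma(u)+b$ give $\delta\ge-(\Gamma(u)-\lambda)^\top a-v^\top b$. Hence $\|\Gamma(u)-\lambda\|+\|v\|\le\delta$. Since $\|\nabla_u\psi\|\le\|v\|$, the first component of $G$ is within $\delta$ of $\Gamma(u)$. The deviation $u'=\mathsf T_\tau(u)$ now gives
\[
\beta\|u-\mathsf T_\tau(u)\|^2\le2\delta\sqrt m .
\]
For $\delta=\beta\eps_0^2/(8\sqrt m)$, we conclude that $\|u-\mathsf T(u)\|_\infty\le\eps_0$. Since $n=n_0m$, Propositions~\ref{prop:sim} and~\ref{prop:known}(a) give the bound $2^{\Omega(n)}$.
\end{proof}

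The same construction applies when the game is given explicitly.

\begin{corollary}[{\bf Explicit quadratic games}]
Let $\G$ be a type H family of quadratic stage games with rational coefficients. Computing an equilibrium to inverse-polynomial accuracy is PPAD-hard for games in $\langle\G\rangle$ with explicit convex quadratic private costs and polyhedral strategy sets.
\end{corollary}
\begin{proof}
By \cite[Theorem 4.1]{BCCH2}, the problem in Proposition~\ref{prop:known}(b) is PPAD-hard for explicit quadratic $\phi$ and inverse-polynomial accuracy. The base points and the data $r,Y,t$ of the cells are restricted only by open conditions, and $w$ also by rational linear equations. All of them, as well as $\eta$ and $\rho$, can be taken rational. The reduction for the exact oracle then runs in polynomial time and produces quadratic costs.
\end{proof}

\section{Stationary points of the {\bf NI} function}\label{sec:NI}
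We return to the question raised in \cite{MSY}. For $\alpha>0$, the maximizer $\y=\y_\alpha(\x)$ in \eqref{eq:V} is unique and Lipschitz in $\x$, by strong concavity. The function $V_\alpha$ has a Lipschitz gradient, which can be written as \cite{vHK,MSY}
\begin{equation}\label{eq:gradV}
\nabla V_\alpha(\x)=\sum_\nu\big[\nabla\theta_\nu(\x)-\nabla\theta_\nu(\y^\nu,\x^{-\nu})\big]-\mathbf n_\y .
\end{equation}
Here $\mathbf n_\y^\nu=\alpha(\x^\nu-\y^\nu)-\nabla_{\x^\nu}\theta_\nu(\y^\nu,\x^{-\nu})$, and $\mathbf n_\y$ is normal to $\X$ at $\y$. A point $\x$ is \emph{stationary} if $-\nabla V_\alpha(\x)$ is normal to $\X$ at $\x$.

\begin{theorem}[{\bf Scope of the {\bf NI} approach}]\label{thm:NI}
\noindent(i) If $\G$ does not have type M, then $\langle\G\rangle$ contains a game, with each $h_\nu$ strongly convex on $\X^\nu$, in which for every $\alpha>0$ some stationary point of $V_\alpha$ is not an equilibrium.

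\noindent(ii) Suppose that $\G$ has type M and its stage games are quadratic. In every game of $\langle\G\rangle$ with each $h_\nu$ strictly convex on $\X^\nu$, every stationary point of $V_\alpha$, $\alpha>0$, is an equilibrium.
\end{theorem}
\begin{proof}
(i) Realize $D=-2$ by the single cell of Lemma~\ref{lem:neg}, whose matrices $H_j$ are positive definite. Apply Proposition~\ref{prop:sim} with $m=1$, $Z=[-1,1]$, $g=z^2/2$ and a small $\delta<1/4$. The private costs are strongly convex on the strategy sets. We have $G(z)=-z$ and $\gap_G(z)=|z|-z^2$, so no equilibrium lies in the slice $\{z=1/2\}$.

Fix $z=1$, and let the relays play an equilibrium of the convex game that remains. By \eqref{eq:taylor}, \eqref{eq:components} and $\mu(M)>0$, they are within $\mathcal O(\sqrt\rho)$ of $y^*$. The derivative of the terminal's cost in $z$ is then $\rho^2(-1+\mathcal O(\sqrt\rho))<0$. By convexity, $z=1$ is her best response. So there is an equilibrium with $z=1$, and likewise one with $z=-1$.

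Suppose that all stationary points of $V_\alpha$ are equilibria. For small $\gamma>0$, the continuous map $\mathsf P(\x)=\Pi_\X[\x-\gamma\nabla V_\alpha(\x)]$ then fixes the equilibria and strictly decreases $V_\alpha$ elsewhere. Let $v_0>0$ be the minimum of $V_\alpha$ on the slice. On the compact set $\{V_\alpha\ge v_0\}$, the decrease is bounded away from zero. Hence $\mathsf P^k(\X)\subset\{V_\alpha<v_0\}$ for large $k$. The connected set $\mathsf P^k(\X)$ contains points with $z=1$ and $z=-1$ but misses the slice, which is impossible.

(ii) Let $\x$ be stationary and $e=\x-\y_\alpha(\x)$. Let $\mathbf J$ be the constant Jacobian of the stage part of $F$, and let $h=\sum_\nu h_\nu$. By \eqref{eq:gradV}, for some normal vector $\mathbf n_\x$ at $\x$,
\[
0=\mathbf J^\top e+\nabla h(\x)-\nabla h(\y)+\mathbf n_\x-\mathbf n_\y .
\]
By strict convexity and the monotonicity of normal cones, $\langle e^\nu,(\mathbf J^\top e)^\nu\rangle<0$ whenever $e^\nu\ne0$.

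Suppose that $e\ne0$. Among the components on which $e$ is nonzero, choose one, $C$, that receives no arc from the others. Then $(\mathbf J^\top e)^C=\mathbf J_{CC}^\top e^C$. Let $w$ be monotone weights for $C$, and put $r=W^{-1}e^C$. Summing the inequalities with weights $1/w_\nu$ gives $r^\top W\mathbf J_{CC}\,r<0$, which contradicts monotonicity. Hence $e=0$ and $V_\alpha(\x)=0$.
\end{proof}

Part (i) uses only that $V_\alpha$ is smooth, nonnegative and zero exactly at the equilibria. It therefore applies to every merit function with these properties.

\section{Concluding remarks}
We have classified the families of smooth $N$-player interactions by the cost of computing equilibria under arbitrary private convex costs and constraints. The tractable families are assembled, in acyclic order, from weighted monotone games and from potential games with a concave adversary. All others are exponentially hard. This explains why these assumptions recur throughout the literature. A guarantee that goes beyond them must restrict the private costs, the constraints or the number of scenarios.

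The theorem fixes the number of players, and its exponential lower bounds hold at inverse-polynomial accuracy. Its hard instances also use constraints that link the stages. It remains open to classify interactions when the number of players grows, or when private constraints are limited to special forms such as budgets or lattices. In the lattice setting supermodularity becomes relevant, so the list of tractable classes may be longer.

\end{document}
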